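\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\CoT}{\mathsf{CoT}}
\newcommand{\UCoT}{\mathsf{UCoT}}
\newcommand{\NCoT}{\mathsf{NCoT}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}

\title{Generating a Chain of Thought Can Take Almost Exponentially More Tokens than Checking One}
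\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of thought (CoT) is produced one token at a time, but a finished chain can be checked at all positions at once. Li, Liu, Zhou and Ma used this to show that $O(\log n)$ steps of CoT add nothing to constant-depth, constant-precision transformers: one can guess the unique consistent chain. We ask whether such guessing can be undone. If every input has exactly one short chain that a transformer accepts, and this chain contains the answer, can some transformer solve the problem by \emph{generating} a short chain? For decision trees and communication protocols, the corresponding statement holds with quadratic overhead. We show that for transformers it fails as soon as the chain is longer than logarithmic. For every $t(n)=\omega(\log n)$, we construct a problem, defined on all inputs, that has unique checkable chains of $t(n)$ tokens and whose CoT complexity is $n^{1/2\pm o(1)}$. The lower bound is unconditional. It allows any constant depth, any polynomial embedding size and sampling, and it excludes every constant advantage over random guessing. We also prove that the $\OR$ of $M$ instances of an arbitrary function needs either no CoT or $M/\mathsf{polylog}(n)$ steps. This widens the gap to $n^{1-o(1)}$ when chains need only certify positive answers and need not be unique.
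\end{abstract}

\section{Introduction}\label{sec:intro}

A chain of thought (CoT) lets a shallow transformer carry out a long computation \citep{feng2023,merrill2024,li2024}. For constant depth, constant precision and polynomial embedding size, \citet{li2024} determined what a step is worth: one query to an $\AC^0$ circuit that sees the input and all earlier steps. They also showed that $O(\log n)$ steps are worth nothing. Their argument enumerates all candidate chains, checks each of them in parallel, and reads the answer from the only one that is consistent.

That argument never uses the order in which the tokens were written. It needs only that a chain can be checked in one forward pass and that exactly one chain passes. These two properties describe a more liberal kind of reasoning, in which a step may depend on later steps, as an entry of a crossword does, provided the whole has a unique solution. This suggests the following question, which to our knowledge has not been considered.

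\begin{quote}
\emph{Is left-to-right generation a real restriction? Or can a short, unique, checkable chain always be replaced by a short generated one?}
\end{quote}

There is a good reason to expect the second answer. If the inputs of a Boolean function are partitioned into monochromatic subcubes that each fix $t$ bits, then the function has a decision tree of depth $t^2$ \citep{blum1987}. If a communication matrix is partitioned into $2^t$ monochromatic rectangles, then it has a protocol of cost $O(t^2)$ \citep{aho1983}. The question is also out of reach of a standard way to bound CoT length, which is to enumerate or fix the chain and then apply a circuit lower bound. Such a bound applies equally to both kinds of reasoning.

We show that the order matters a great deal. For any $t(n)=\omega(\log n)$, Theorem~\ref{thm:main} gives a problem with a unique checkable chain of $t(n)$ tokens on \emph{every} input. Generating $O(\sqrt n)$ tokens solves it, whereas $n^{1/2-\epsilon}$ generated tokens achieve accuracy only $1/2+o(1)$. The generating transformer may be much deeper and wider than the checking one, and it may reason in any way it likes. No complexity assumption is used.

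The proof has two parts. The first hides the location of the answer in the input, together with evidence that there is exactly one such location. A forward pass can verify the evidence but cannot use it to find the location. The second part isolates what generation adds to checkability: a forward pass can tell whether the generated chain is \emph{lexicographically smaller} than a given string, and not just whether it is equal to it.

The same tools give a general law for search (Theorem~\ref{thm:or}). If a function cannot be computed without CoT, then deciding whether one of $M$ instances is positive takes nearly $M$ steps. Table~\ref{tab:summary} summarizes the resulting gaps.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Accepted chains & Length $O(\log n)$ & Any length $\omega(\log n)$\\
\midrule
Exactly one on every input & $0$ & $n^{1/2-o(1)}$ (Theorem~\ref{thm:main})\\
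At least one iff the answer is $1$ & $0$ & $n^{1-o(1)}$ (Corollary~\ref{cor:onesided})\\
\bottomrule
\end{tabular}
\caption{Number of generated steps that a problem with short checkable chains can require. The middle column is the enumeration argument of \citet{li2024}.}\label{tab:summary}
\end{table}

\section{Notations and Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$. A \emph{problem} is a map $\gL:\bits^*\to\bits$, and $n$ is the input length. Strings of equal length are ordered lexicographically. All models are non-uniform.

\subsection{Circuit Complexity}

Circuits have $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$ and $\OR$ gates. We call a circuit \emph{small} if it has depth $O(1)$ and size $n^{O(1)}$. The implied constants may depend on the constants fixed in a statement, but never on $n$ or on data hardwired into the circuit. The class $\AC^0$ consists of the problems that have small circuits.

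\subsection{Decoder-only Transformers}

We use the finite-precision model of \citet{li2024}. A \emph{transformer family} has one decoder-only transformer for each $n$. The vocabulary, the depth and the numbers of significand and exponent bits are constant, and the embedding size and context length are polynomial in $n$. We write $\CoT[T]$ for the problems that such a family solves by greedily generating $O(T(n))$ tokens and then the answer. In their notation this class is $\CoT[T(n),\poly(n),1,1]$. We need only the following two properties of the architecture.

\begin{theorem}[\citealp{li2024}, Theorems 3.1 and 3.8 and their proofs]\label{thm:li}
\leavevmode
\begin{enumerate}
\item In any transformer family, each bit of the next-token probability vector is computed from the context by a small circuit.
\item Given polynomially many small circuits, of which the $r$th reads a binary prompt and $r-1$ further bits, there is a transformer family whose $r$th generated token is the output of the $r$th circuit on the prompt and the preceding tokens.
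\end{enumerate}
In particular, $\CoT[0]=\AC^0$.
\end{theorem}

\paragraph{Sampling.} Our lower bounds also cover randomized decoding. By this we mean that each token is an arbitrary function of the finite-precision probability vector and a random seed independent of the input.

\section{Expressiveness Theory for Checkable Chains of Thought}\label{sec:results}

\subsection{$\UCoT$: Complexity Class for Unique Checkable Chains}

\begin{definition}[$\UCoT$ and $\NCoT$]
A \emph{checker of length $t$} is a transformer family that reads an input $x\in\bits^n$ followed by a chain $w\in\bits^{t'(n)}$, where $t'=O(t)$, and accepts or rejects without CoT.
\begin{itemize}
\item $\gL\in\UCoT[t]$ if some checker of length $t$ accepts exactly one $w$ for every $x$, and the last token of this $w$ is $\gL(x)$.
\item $\gL\in\NCoT[t]$ if some checker of length $t$ accepts at least one $w$ precisely when $\gL(x)=1$.
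\end{itemize}
\end{definition}

By Theorem~\ref{thm:li}, a checker is the same as a small circuit in $(x,w)$.

\paragraph{Chains as fixed points.} Suppose a transformer reads $x$ and a draft $w$, and generates a revised draft of the same length. Each revised token can then depend on later tokens of the draft. The class $\UCoT$ describes the case in which exactly one draft is left unchanged. Indeed, whether $w$ is left unchanged can be tested at all positions in parallel. Conversely, a checker gives a reviser that copies an accepted draft and complements a rejected one. Ordinary CoT corresponds to a reviser that ignores the draft.

In this language, the enumeration argument of \citet{li2024} reads as follows.

\begin{lemma}\label{lem:enumeration}
For polynomially bounded $t\ge1$, we have $\CoT[t]\subseteq\UCoT[t]\subseteq\NCoT[t]$. For $t=O(\log n)$, all three classes equal $\CoT[0]$.
\end{lemma}

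\begin{proof}
Encode the generated tokens in binary, ending with the answer bit, and check every step in parallel. This gives the first inclusion. For the second, also require that the last token be $1$. If $t=O(\log n)$, an $\OR$ over all chains is a small circuit.
\end{proof}

\subsection{Left-to-Right Generation Makes Chains Longer}

Our main theorem says that the collapse in Lemma~\ref{lem:enumeration} ends abruptly.

\begin{theorem}\label{thm:main}
For every $t(n)=\omega(\log n)$ there are a problem $\gL$, distributions $\gH_n$ on $\bits^n$, and a function $M(n)=n^{1/2-o(1)}$ with the following properties.
\begin{enumerate}
\item $\gL\in\UCoT[t]\cap\CoT[\sqrt n]$.
\item For every transformer family that uses $T(n)$ steps of CoT, with greedy or randomized decoding, there is a constant $\kappa$ such that its accuracy on $\gH_n$ is at most
\[
\frac12+\frac{(T(n)+1)\log^{\kappa}n}{M(n)}+o(1).
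\]
\end{enumerate}
In particular, $\UCoT[t]\not\subseteq\CoT[n^{1/2-\epsilon}]$ for every $\epsilon>0$.
\end{theorem}

The problem is explicit. It belongs to $\mathsf P$ whenever $t(n)$ can be computed in time $\poly(n)$. The full proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
We encode a bit by a slowly growing number of permutations, the bit being whether their product fixes the point $1$. The trajectory of that point is a short and unique certificate for the bit, yet no small circuit can decode it. The input encodes, bit by bit, an assignment to a fixed $4$-CNF. For each clause it also contains a \emph{voucher}, which shows that the clause holds without showing which literal is true. The CNF describes a baton that is either held by one of $2M$ blocks of variables or being handed from one block to another. The answer is whether a block in the second half holds it. The vouchers force exactly one of these events, and the checkable chain names the event and opens at most four bits.

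For the lower bound, choose random blocks $i$ and $j$ from the two halves and fix the rest of the input. A generated chain $Y$ of length much less than $M$ rarely changes when a random block is encoded afresh. Hence $Y$ is insensitive to block $j$ when $i$ holds the baton, and to block $i$ when $j$ holds it. The difficulty is the block that holds the baton, which a successful chain would be expected to find and open.

Small circuits cannot distinguish the two positions of the baton, because it can be handed over while each clause is supported by a literal that is not changing. Since $Y$ is generated from left to right, every test $\ind[Y\le y]$ is a small circuit. Its insensitivity therefore carries over from one position to the other. All these tests are then nearly constant, so $Y$ concentrates on its median $y^*$. The test $\ind[Y=y^*]$ is also small, so the same chain is produced in both positions, although the correct answers differ.
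\end{proof}

\subsection{An All-or-Nothing Law for Search}

Let $f_n:\bits^{m(n)}\to\bits$ be arbitrary functions, and let $M(n)m(n)\le n$. We write $\OR_M\circ f$ for the problem that cuts $M(n)$ consecutive blocks of length $m(n)$ from its input and asks whether $f_n$ equals $1$ on some block. A transformer sees all the blocks at every step, so it might be able to share work among them. The next theorem limits such sharing for every $f$.

\begin{theorem}\label{thm:or}
Either $\OR_M\circ f\in\CoT[0]$, or the following holds. For every transformer family that solves $\OR_M\circ f$ in $T(n)$ steps with error at most $1/3$ on each input, there is a constant $\kappa$ such that $T(n)+1\ge M(n)/\log^\kappa n$ for infinitely many $n$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:or}]
Run the transformer on $M$ random negative instances and record its chain. If the chain is short, it usually survives the replacement of one instance by another negative one. A rejecting chain rarely survives replacement by a positive one. Testing whether the recorded chain survives takes one forward pass, and this test can be amplified into a small circuit for $f_n$.
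\end{proof}

\begin{corollary}\label{cor:onesided}
For every $t(n)=\omega(\log n)$, some problem in $\NCoT[t]\cap\CoT[n]$ lies outside $\CoT[n^{1-\epsilon}]$ for every $\epsilon>0$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:or}.

\section{Related Works}\label{sec:related}

\paragraph{Length of CoT.} \citet{li2024} is the closest work, and both our model and our question come from it. \citet{amiri2025} prove linear lower bounds for hard-attention transformers on highly sensitive problems such as parity. \citet{barcelo2025} characterize CoT length for one-layer hard-attention decoders, and \citet{tomlinson2026} give lower bounds in a bounded-bandwidth model. \citet{le2026} prove a hierarchy for chains of at least linear length. We instead compare generation with checking, on problems where checking needs barely more than $\log n$ tokens.

\paragraph{Compression games.} The trees in Appendix~\ref{app:trees} are essentially the $\AC^0$ compression games of \citet{chattopadhyay2012}; see also \citet{oliveira2015}. Those works prove lower bounds for functions such as parity and majority. The route from compression to correlation bounds uses only that each transcript is recognized by a small circuit, so it cannot separate $\CoT$ from $\UCoT$. Theorem~\ref{thm:or} is an unconditional constant-depth counterpart of the $\OR$-compression theorems of \citet{fortnow2011} and \citet{dell2014}. Its use of stability and minimax follows \citet{drucker2015}. Our sensitivity bound is a consequence of the Fourier tail bound of \citet{tal2017}.

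\paragraph{Fine-grained cryptography.} Committing to variables and attaching a witness-indistinguishable proof to each local constraint is the pattern of \citet{groth2006}. \citet{wang2022} construct $\OR$-proofs and zero-knowledge proofs that are unconditionally secure against $\AC^0$. We give a direct construction because we need commitments with unique openings of barely superlogarithmic length. It uses the randomization of permutation products of \citet{kilian1988} and the lower bound of \citet{beame1998}. The clauses that force the baton to exist are the parity constraints of \citet{tseitin1968}. Security against $\AC^0$ alone does not give our theorem, since a short CoT can open any commitment it chooses.

\section{Conclusion}\label{sec:conclusion}

We separated two features of a chain of thought: being checkable and being generated in order. Up to logarithmic length they give the same expressive power. Immediately beyond it, generation can cost $n^{1/2-o(1)}$ tokens, even when every input has exactly one valid chain. The exponent $1/2$ is tight for our problem. We do not know whether another problem with unique chains attains the exponent $1$ of Corollary~\ref{cor:onesided}.

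\appendix

\section{Preliminary on Constant-Depth Circuits}\label{app:circuits}

Throughout the appendices, $n$ is sufficiently large. Besides Theorem~\ref{thm:li}, we use three published results on circuits.

\begin{theorem}[\citealp{tal2017}]\label{thm:tal}
For every $d$ there is a constant $c_d$ with the following property. Suppose $h:\bits^N\to\bits$ has a circuit of depth $d$ and size at most $S$, where $S\ge\max(N,2)$. Put $\lambda=c_d\log^dS$. Then the Fourier coefficients of $h$ satisfy $\sum_{|A|\ge r}\hat h(A)^2\le2^{-r/\lambda}$ for all $r\ge1$.
\end{theorem}

\begin{theorem}[\citealp{beame1998}; see also \citealp{rossman2024}, Section 1.5]\label{thm:bip}
For every $d$ there is $\gamma>0$ such that the following holds for all sufficiently large $k$ and $W$ with $k\le\log W$. A depth-$d$ circuit that is given $k$ permutation matrices of order $W$ and outputs the $(1,1)$ entry of their product has size at least $W^{k^\gamma}$.
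\end{theorem}

\begin{theorem}[\citealp{ajtai1983,ajtai1984}]\label{thm:approx}
Fix $\delta>0$. For every $K$ and every $\theta\in[0,1]$, a circuit of depth $O_\delta(1)$ and size $K^{O_\delta(1)}$ separates the $K$-bit strings with at most $\theta K$ ones from those with at least $(\theta+\delta)K$ ones.
\end{theorem}

The last theorem gives the usual amplification.

\begin{lemma}\label{lem:amplify}
Fix $\delta>0$, and let $Z,Z'\subseteq\bits^m$ with $m\le n$. Suppose a random small circuit $C$ satisfies $\Pr[C(z)=1]-\Pr[C(z')=1]\ge\delta$ for all $z\in Z$ and $z'\in Z'$. Then some small circuit separates $Z$ from $Z'$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, there are $K=O(n/\delta^2)$ samples of $C$ whose average is within $\delta/3$ of the acceptance probability on all $2^m$ inputs. Hardwire these samples and apply Theorem~\ref{thm:approx}, with gap $\delta/3$, to their outputs.
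\end{proof}

\section{Two Properties of Generated Chains}\label{app:trees}

\begin{definition}[$\AC^0$ tree]
A \emph{$(d,c)$-tree} of height $T\le n$ assigns to each binary string $y$ of length less than $T$ a circuit $C_y:\bits^n\to\bits$ of depth at most $d$ and size at most $n^c$. It also assigns an answer to each string in $\bits^T$. Its \emph{transcript} $Y=Y(x)\in\bits^T$ is defined by $Y_r=C_{Y_1\cdots Y_{r-1}}(x)$, and its output is the answer assigned to $Y$.
\end{definition}

\begin{lemma}\label{lem:trees}
For every transformer family there are constants $d,c$ such that $T=o(n)$ steps of greedy or randomized decoding are simulated by a distribution over $(d,c)$-trees of height $O(T+1)$. This distribution does not depend on the input.
\end{lemma}

\begin{proof}
Fix the random seeds and encode each token by a constant number of bits. At a node of the tree, hardwire the tokens generated so far. By Theorem~\ref{thm:li}, small circuits compute the next probability vector from $x$. This vector has $O(1)$ bits, so each bit of the next token has a small circuit too.
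\end{proof}

The next lemma is the only place where the order of generation is used.

\begin{lemma}[Thresholds]\label{lem:threshold}
Fix $d,c$. For every $(d,c)$-tree and every $y\in\bits^T$, the functions $\ind[Y(x)=y]$ and $\ind[Y(x)\le y]$ have small circuits.
\end{lemma}

\begin{proof}
Let $A_r(x)$ be the condition $C_{y_1\cdots y_{r-1}}(x)=y_r$. Then $Y(x)=y$ iff $\bigwedge_rA_r(x)$ holds. By considering the first position at which $Y(x)$ and $y$ differ, we get
\[
Y(x)<y\iff\bigvee_{r:\,y_r=1}\Bigl(\neg A_r(x)\wedge\bigwedge_{r'<r}A_{r'}(x)\Bigr).\qedhere
\]
\end{proof}

For $\rho\in\bits^N$, let $\rho^{\oplus v}$ be $\rho$ with its $v$th bit flipped.

\begin{lemma}[Sensitivity]\label{lem:sensitivity}
For all $d,c$ there is a constant $\kappa_0$ with the following property. Let $N\le n$, and let $X:\bits^N\to\bits^n$ be a map in which each output bit depends on at most two input bits. Then every $(d,c)$-tree of height $T$ satisfies, for uniform $\rho$,
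\[
\sum_{v=1}^N\Pr_\rho\bigl[Y(X(\rho))\ne Y(X(\rho^{\oplus v}))\bigr]\le(T+2)\log^{\kappa_0}n .
\]
\end{lemma}

\begin{proof}
Put $h_y(\rho)=\ind[Y(X(\rho))=y]$ and $m_y=\Exp\,h_y$. By Lemma~\ref{lem:threshold}, each $h_y$ has a small circuit, so Theorem~\ref{thm:tal} applies to all of them with a common $\lambda=\log^{O(1)}n$. Parseval's identity gives $\sum_A\hat h_y(A)^2=m_y$. Therefore, when $m_y>0$,
\begin{align*}
\sum_v\Pr\bigl[h_y(\rho)=1,\ h_y(\rho^{\oplus v})=0\bigr]
&=2\sum_A|A|\,\hat h_y(A)^2=2\sum_{r\ge1}\sum_{|A|\ge r}\hat h_y(A)^2\\
&\le2\int_0^\infty\min\bigl(m_y,2^{-r/\lambda}\bigr)\,dr
\le2\lambda m_y\Bigl(\log\frac1{m_y}+2\Bigr).
\end{align*}
Sum over $y$. The entropy of a $T$-bit string is at most $T$, so the total is at most $2\lambda(T+2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t=\omega(\log n)$. With $\ell=\lceil\log n\rceil$, set
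\[
k=\min\bigl\{\lfloor t(n)/\ell\rfloor,\lfloor\log\ell\rfloor\bigr\},\qquad
W=2^{\lceil\ell/\lfloor\log k\rfloor\rceil}.
\]
Then
\begin{equation}\label{eq:parameters}
k\to\infty,\qquad k\le\log W,\qquad n^{1/\log k}\le W=n^{o(1)},\qquad \log n+k\log W=o(t).
\end{equation}

\subsection{Commitments}

A \emph{commitment} is a tuple $g=(\pi_1,\dots,\pi_k)$ of permutations of $[W]$, written as $k$ permutation matrices. Its \emph{opening} is the sequence $a_1,\dots,a_k$, where $a_0=1$ and $a_l=\pi_l(a_{l-1})$. Its \emph{value} is $\val(g)=\ind[a_k=1]$. The opening has $k\log W$ bits, and a small circuit can check it against $g$. Let $\mu_b$ be the uniform distribution on commitments of value $b$.

\begin{lemma}\label{lem:hard}
For all $d,c$ and all sufficiently large $n$, no circuit of depth $d$ and size $n^c$ computes $\val$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bip} and \eqref{eq:parameters}, such a circuit needs size $n^{k^\gamma/\log k}=n^{\omega(1)}$.
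\end{proof}

\begin{lemma}\label{lem:rerandomize}
There is a random permutation of the $kW^2$ bit positions that maps every commitment $g$ to a sample from $\mu_{\val(g)}$.
\end{lemma}

\begin{proof}
Consider the group of tuples $(\sigma_0,\dots,\sigma_k)$ of permutations with $\sigma_0(1)=\sigma_k(1)=1$. It acts by $\pi_l\mapsto\sigma_l\pi_l\sigma_{l-1}^{-1}$, which permutes rows and columns. The product $\Pi=\pi_k\cdots\pi_1$ becomes $\sigma_k\Pi\sigma_0^{-1}$, so the value is preserved.

The stabilizer of $1$ has two double cosets in the symmetric group, namely itself and its complement. Hence, if $\val(g')=\val(g)$, there are $\sigma_0,\sigma_k$ fixing $1$ with $\Pi'=\sigma_k\Pi\sigma_0^{-1}$. Setting $\sigma_l=\pi'_l\sigma_{l-1}\pi_l^{-1}$ for $0<l<k$ gives a group element that maps $g$ to $g'$. The two value classes are thus orbits, and a uniform group element has the required effect.
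\end{proof}

\subsection{Vouchers for Clauses}

Let $E$ be the vector space over $\mathbb F_2$ with basis $e_{l,a}$, for $0\le l\le k$ and $a\in[W]$. Write $e=e_{0,1}$. For a commitment $g$ and a bit $b$, define a linear map $\partial_{g,b}:E\to E$ by
\[
\partial_{g,b}\,e_{l,a}=e_{l,a}+e_{l+1,\pi_{l+1}(a)}\quad(l<k),\qquad
\partial_{g,b}\,e_{k,a}=\begin{cases}e_{k,a}&\text{if }\ind[a=1]=b,\\0&\text{otherwise.}\end{cases}
\]
Let $u_g=\sum_{l=0}^ke_{l,a_l}$ be the indicator vector of the opening, and let $\varphi_g=\langle u_g,\cdot\rangle$.

\begin{lemma}\label{lem:literal}
If $\val(g)=b$, then $\partial_{g,b}u_g=e$. If $\val(g)\ne b$, then $\varphi_g\circ\partial_{g,b}=0$ and $\varphi_g(e)=1$.
\end{lemma}

\begin{proof}
In the first case the sum telescopes. In the second case, for $l<k$,
\[
\varphi_g(\partial_{g,b}e_{l,a})=\ind[a=a_l]+\ind[\pi_{l+1}(a)=a_{l+1}]=0,
\]
because $\pi_{l+1}$ is injective. In the last layer only $a=a_k$ could contribute, and $\partial_{g,b}e_{k,a_k}=0$. Finally, $\varphi_g(e)=1$ because $a_0=1$.
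\end{proof}

Consider a clause $\bigvee_{r=1}^h[\val(g_r)=b_r]$ with $h\le4$. Let $\partial_r$ act on $E^{\otimes h}$ as $\partial_{g_r,b_r}$ in the $r$th factor and as the identity in the others. These operators commute. A \emph{voucher} for the clause is a tuple $P_1,\dots,P_h\in E^{\otimes h}$ such that
\begin{equation}\label{eq:voucher}
\partial_1P_1+\dots+\partial_hP_h=e^{\otimes h}.
\end{equation}
If the $r$th literal is true, let $U_r$ be the tensor with $u_{g_r}$ in the $r$th factor and $e$ in the others. Given a true literal $r_0$, draw an independent uniform $R_{\{r,r'\}}\in E^{\otimes h}$ for each unordered pair of indices, and put
\begin{equation}\label{eq:sample}
P_r=\ind[r=r_0]\,U_{r_0}+\sum_{r'\ne r}\partial_{r'}R_{\{r,r'\}}.
\end{equation}

\begin{lemma}\label{lem:voucher}
\leavevmode
\begin{enumerate}
\item A small circuit checks \eqref{eq:voucher}, and if \eqref{eq:voucher} holds then the clause is true.
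\item The tuple \eqref{eq:sample} is a voucher. Its distribution does not depend on which true literal $r_0$ is used.
\item If $U_{r_0}$ and the tensors $R_{\{r,r'\}}$ are hardwired, small circuits compute \eqref{eq:sample} from $g_1,\dots,g_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate of $\partial_rP$ is a sum of at most two coordinates of $P$. One has a fixed position, and the other is selected by a row or column of a permutation matrix, which is an $\OR$ of $W$ conjunctions. Since $h\le4$, each coordinate in \eqref{eq:voucher} and \eqref{eq:sample} is a parity of $O(1)$ such terms. There are $n^{o(1)}$ coordinates. This proves the claims about circuits.

If all literals are false, Lemma~\ref{lem:literal} shows that $\varphi_{g_1}\otimes\dots\otimes\varphi_{g_h}$ maps the left side of \eqref{eq:voucher} to $0$ and the right side to $1$. This completes the first part.

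Substitute \eqref{eq:sample} into \eqref{eq:voucher}. Every term $\partial_r\partial_{r'}R_{\{r,r'\}}$ occurs twice and cancels, which leaves $\partial_{r_0}U_{r_0}=e^{\otimes h}$. Now let $r_1$ be another true literal. Let $U$ have $u_{g_{r_0}}$ and $u_{g_{r_1}}$ in factors $r_0$ and $r_1$, and $e$ elsewhere. Then $\partial_{r_1}U=U_{r_0}$ and $\partial_{r_0}U=U_{r_1}$. Adding $U$ to $R_{\{r_0,r_1\}}$ preserves its distribution and turns \eqref{eq:sample} for $r_0$ into \eqref{eq:sample} for $r_1$.
\end{proof}

A \emph{random voucher} for a true clause means a sample from this common distribution.

\subsection{The Baton Formula}

Let $I$ and $J$ be disjoint sets of size $M$, viewed as the sides of a complete bipartite graph. We choose $M$ in Appendix~\ref{app:problem}. Fix a vertex $v_0$ and put $\chi_v=\ind[v=v_0]$. The formula $\Phi$ has the following variables:
\begin{itemize}
\item $p_v$ (``$v$ touches the baton'') and $q_v$ (``$v$ holds the baton''), for each vertex $v$;
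\item for each \emph{system} $\tau\in\{1,2\}$, edge variables $z^\tau_{ij}$ for $(i,j)\in I\times J$, and partial sums $s^\tau_{v,0},\dots,s^\tau_{v,M}$ for each vertex $v$.
\end{itemize}
List the edge variables of system $\tau$ at $v$ as $z^\tau_{v}(1),\dots,z^\tau_{v}(M)$. The \emph{equations of system $\tau$ at $v$} are
\begin{equation}\label{eq:tseitin}
s^\tau_{v,0}=\chi_v,\qquad s^\tau_{v,r}=s^\tau_{v,r-1}\oplus z^\tau_v(r)\quad(r\in[M]),\qquad s^\tau_{v,M}=0 .
\end{equation}
Their \emph{guard} $G^\tau_v$ is given by $(G^1_v,G^2_v)=(p_v,q_v)$ for $v\in I$ and $(G^1_v,G^2_v)=(q_v,p_v)$ for $v\in J$. The clauses of $\Phi$ are:
\begin{enumerate}
\item $\neg p_u\vee\neg p_v$ for distinct $u,v$ on the same side;
\item $\neg q_u\vee\neg q_v$ for all distinct $u,v$, and $\neg q_v\vee p_v$ for all $v$;
\item $G^\tau_v\vee K$, for every clause $K$ in the standard CNF of each equation \eqref{eq:tseitin}.
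\end{enumerate}
There are $\Theta(M^2)$ variables and clauses, and each clause has at most four literals, on distinct variables. \emph{Block $v$} consists of $p_v$, $q_v$, the partial sums at $v$ and, when $v\in J$, the edge variables at $v$. The blocks partition the variables. Each clause \emph{touches}, that is, contains variables of, at most two blocks.

\begin{lemma}\label{lem:unique}
In every satisfying assignment of $\Phi$, exactly one of the following $2M+M^2$ events occurs:
\[
\mathrm{Hold}(v):\ q_v=1\quad(v\in I\cup J),\qquad
\mathrm{Pass}(i,j):\ p_i=p_j=1,\ q_i=q_j=0\quad(i\in I,\ j\in J).
\]
\end{lemma}

\begin{proof}
Adding all the equations of one system modulo $2$ gives $0=\sum_v\chi_v=1$. So each system has a violated equation, and hence a true guard. If no $q_v$ is true, then system $1$ gives a true $p_i$ with $i\in I$, and system $2$ gives a true $p_j$ with $j\in J$. The first group of clauses makes this pair unique.

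If some $q_v$ is true, then $v$ is unique and $p_v$ is true. The event $\mathrm{Pass}(i,j)$ would then force $v\in\{i,j\}$, contrary to $q_i=q_j=0$.
\end{proof}

An assignment \emph{rests at $v$} if $p_v=q_v=1$, all other variables $p_u,q_u$ are $0$, and in each system the only violated equation is $s^\tau_{v,M}=0$. Such an assignment satisfies $\Phi$. One exists for every $v$: in both systems, let the edge variables indicate a path from $v_0$ to $v$.

Fix $i\in I$ and $j\in J$. Call a pair of assignments a \emph{safe step} if
\begin{itemize}
\item they differ only in blocks $i$ and $j$;
\item all variables that change do so in the same direction; and
\item every clause has a true literal whose variable does not change.
\end{itemize}

\begin{lemma}\label{lem:handover}
For all $i\in I$ and $j\in J$, there is a bijection $\alpha\mapsto\alpha'$ from the assignments resting at $i$ to those resting at $j$, such that $\alpha$ and $\alpha'$ are joined by at most eight safe steps.
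\end{lemma}

\begin{proof}
Let $\mathrm{flip}_\tau$ complement $z^\tau_{ij}$ and all the partial sums at $i$ and $j$ that include it. This changes the truth of the equations $s^\tau_{i,M}=0$ and $s^\tau_{j,M}=0$, and of no others. Starting from $\alpha$, perform the following stages.
\begin{center}
\begin{tabular}{llcc}
\toprule
Stage & True $p,q$ variables afterwards & System 1 fails at & System 2 fails at\\
\midrule
start & $p_i,q_i$ & $i$ & $i$\\
$p_j\gets1$ & $p_i,q_i,p_j$ & $i$ & $i$\\
$\mathrm{flip}_2$ & $p_i,q_i,p_j$ & $i$ & $j$\\
$q_i\gets0$ & $p_i,p_j$ & $i$ & $j$\\
$q_j\gets1$ & $p_i,p_j,q_j$ & $i$ & $j$\\
$\mathrm{flip}_1$ & $p_i,p_j,q_j$ & $j$ & $j$\\
$p_i\gets0$ & $p_j,q_j$ & $j$ & $j$\\
\bottomrule
\end{tabular}
\end{center}
Every row satisfies $\Phi$, and the last row rests at $j$. Reversing the stages gives the inverse map. A change of one variable between two satisfying assignments is always a safe step.

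During $\mathrm{flip}_\tau$, both $G^\tau_i$ and $G^\tau_j$ are true and unchanged, and every clause that contains a flipped variable contains one of them. All other clauses are unaffected. So we can first raise the variables that go up and then lower those that go down, in two safe steps. The total is $4+2\cdot2=8$.
\end{proof}

\subsection{The Problem and the Upper Bounds}\label{app:problem}

An input has a field of $kW^2$ bits for each variable of $\Phi$, and a field of at most $4((k+1)W)^4$ bits for each clause. Let $M$ be the largest integer for which these fields fit in $n$ bits. Any remaining bits are ignored. Then
\[
\Omega\bigl(\sqrt n/(kW)^2\bigr)\le M\le\sqrt{n/(kW^2)},
\]
so $M=n^{1/2-o(1)}$.

Call an input \emph{valid} if each variable field is a commitment and each clause field is a voucher for that clause with respect to these commitments. A small circuit checks validity. By Lemma~\ref{lem:voucher}, the committed values of a valid input satisfy $\Phi$. Define
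\[
\gL(x)=1\iff x\text{ is valid and }\mathrm{Hold}(v)\text{ occurs for some }v\in J .
\]
For the finitely many short lengths, set $\gL=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
On an invalid input, the checker accepts only the all-zero chain. On a valid input, it accepts a chain that consists of the following, in a fixed encoding padded with zeros:
\begin{itemize}
\item the name of an event from Lemma~\ref{lem:unique};
\item the openings of the one or four commitments in that event, which must show that it occurs;
\item a last bit, equal to $1$ iff the event is $\mathrm{Hold}(v)$ with $v\in J$.
\end{itemize}
The event is unique and so are the openings. Thus exactly one chain is accepted on each input, and it ends with $\gL(x)$. Its length is $O(\log n+k\log W)=o(t)$. The test is a small circuit, since there are polynomially many events and all steps of an opening are checked in parallel. Hence $\gL\in\UCoT[t]$.

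To generate a solution, write out the openings of all $4M$ commitments for the variables $p_v,q_v$. A small circuit obtains each bit of $a_l$ from $x$ and $a_{l-1}$; its output on invalid inputs is irrelevant. A last small circuit checks validity and gives the answer. This takes $4Mk\log W=O(\sqrt n)$ tokens, so $\gL\in\CoT[\sqrt n]$ by Theorem~\ref{thm:li}.
\end{proof}

\subsection{The Lower Bound}

For a satisfying assignment $\beta$, define a distribution $\gD_\beta$ on valid inputs. Draw the commitment of each variable $\xi$ independently from $\mu_{\beta(\xi)}$. Given the commitments, draw an independent random voucher for each clause. Set the unused bits to $0$. We write $\Pr_\beta$ for probabilities with $x\sim\gD_\beta$.

The distribution $\gH_n$ picks a uniform vertex $v$, a uniform assignment $\alpha$ resting at $v$, and $x\sim\gD_\alpha$. The correct answer is then $\ind[v\in J]$.

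Given $x\sim\gD_\beta$, let $x^v$ be obtained by \emph{refreshing block $v$}. That is, we redraw the commitments of block $v$ with the same values, and then redraw the vouchers of all clauses that touch block $v$.

\begin{lemma}\label{lem:refresh}
For every satisfying assignment $\beta$ and every $(d,c)$-tree of height $T$,
\[
\sum_{v\in I\cup J}\Pr\nolimits_\beta\bigl[Y(x)\ne Y(x^v)\bigr]\le(T+2)\log^{\kappa_0}n .
\]
\end{lemma}

\begin{proof}
Draw two independent versions of the commitments of each block. For each clause, and each choice of versions for the blocks it touches, draw an independent random voucher. For $\rho\in\bits^{I\cup J}$, let $X(\rho)$ use version $\rho_v$ of each block $v$, with the matching vouchers. Every bit of $X(\rho)$ depends on at most two bits of $\rho$. For each fixed $\rho$, the pair $(X(\rho),X(\rho^{\oplus v}))$ is distributed as $(x,x^v)$. Apply Lemma~\ref{lem:sensitivity} to each outcome of $X$ and average.
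\end{proof}

For $i\in I$ and $j\in J$, let $\omega$ denote the \emph{outside} of the input. It consists of the commitments outside blocks $i,j$ and the vouchers of the clauses that touch neither block. Its distribution is the same for all satisfying assignments that agree outside these two blocks. Refreshing either block leaves $\omega$ unchanged.

\begin{lemma}\label{lem:indistinguishable}
Fix $d',c'$ and $\delta>0$, and let $n$ be sufficiently large in terms of these constants. Let $i\in I$, $j\in J$, and let $\alpha,\alpha'$ be as in Lemma~\ref{lem:handover}. Then for every possible outside $\omega$ and every circuit $C$ of depth $d'$ and size $n^{c'}$,
\[
\Bigl|\Pr\nolimits_\alpha\bigl[C(x,x^i)=1\mid\omega\bigr]-\Pr\nolimits_{\alpha'}\bigl[C(x,x^i)=1\mid\omega\bigr]\Bigr|\le\delta .
\]
\end{lemma}

\begin{proof}
Suppose not. Then the acceptance probability changes by more than $\delta/8$ across one of the safe steps. Let $\Delta$ be the set of variables changed in this step. Name its two ends $\beta_0$ and $\beta_1$, so that $\beta_b$ equals $b$ on all of $\Delta$.

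Given any commitment $g$, we produce a random pair of inputs with outside $\omega$. Each variable of block $i$ needs two independent commitments, one for each input. Each variable of block $j$ needs one, which the inputs share.
\begin{itemize}
\item For a variable outside $\Delta$, sample the commitments directly, using its common value in $\beta_0$ and $\beta_1$.
\item For a variable in $\Delta$, obtain each commitment by an independent application of Lemma~\ref{lem:rerandomize} to $g$.
\item For a clause touching block $i$, draw a voucher for each input. For a clause touching $j$ but not $i$, draw one shared voucher. In each case use \eqref{eq:sample} with fresh tensors $R_{\{r,r'\}}$, and take $r_0$ to be a true literal on a variable outside $\Delta$. Such a literal exists because the step is safe.
\end{itemize}
By Lemmas~\ref{lem:rerandomize} and~\ref{lem:voucher}(2), the result has exactly the law of $(x,x^i)$ under $\beta_{\val(g)}$, conditioned on $\omega$.

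All random choices above are independent of $g$. Once they are fixed, the commitments of variables outside $\Delta$ are constants, and so are the tensors $U_{r_0}$. The other commitments are rearrangements of the bits of $g$. By Lemma~\ref{lem:voucher}(3), small circuits compute the pair from $g$.

Composing with $C$ gives a random small circuit whose acceptance probability depends only on $\val(g)$, and differs by more than $\delta/8$ between the two values. By Lemma~\ref{lem:amplify}, $\val$ has a small circuit, with constants that depend only on $d',c',\delta$. This contradicts Lemma~\ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix $d,c$ and $\delta>0$. Consider a $(d,c)$-tree of height $T$, and put $\eta=(T+2)\log^{\kappa_0}n/M$. We show that, for $n$ large in terms of $d,c,\delta$, its error on $\gH_n$ is at least
\begin{equation}\label{eq:goal}
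\tfrac12-2\eta-\tfrac32\delta .
\end{equation}

\emph{Step 1: the block without the baton has little influence.} Choose $i\in I$ and $j\in J$ independently and uniformly. Choose a uniform $\alpha$ resting at $i$, let $\alpha'$ be its image under Lemma~\ref{lem:handover}, and draw the outside $\omega$. Completing the input according to $\alpha$ or $\alpha'$, as decided by a fair coin, gives a sample from $\gH_n$. Define
\[
A=\Pr\nolimits_\alpha\bigl[Y(x)\ne Y(x^j)\mid\omega\bigr],\qquad
B=\Pr\nolimits_{\alpha'}\bigl[Y(x)\ne Y(x^i)\mid\omega\bigr].
\]
The index $j$ is independent of $\alpha$. Because $\alpha\mapsto\alpha'$ is a bijection, $\alpha'$ is uniform among the assignments resting at $j$ whatever $i$ is. So $i$ is independent of $\alpha'$. Lemma~\ref{lem:refresh} now gives $\Exp A\le\eta$ and $\Exp B\le\eta$.

\emph{Step 2: every threshold is nearly constant.} Fix $i,j,\alpha,\omega$, condition all probabilities on $\omega$, and put $\zeta=A+B+\delta$. For $y\in\bits^T$, let $Z_y(x)=\ind[Y(x)\le y]$ and $F(y)=\Pr_\alpha[Z_y(x)=1]$. By the definition of $A$,
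\begin{equation}\label{eq:j}
\Pr\nolimits_\alpha\bigl[Z_y(x)\ne Z_y(x^j)\bigr]\le A .
\end{equation}
By Lemma~\ref{lem:threshold}, the test $Z_y(x)\ne Z_y(x^i)$ is a small circuit in the pair $(x,x^i)$. Lemma~\ref{lem:indistinguishable} therefore gives
\begin{equation}\label{eq:i}
\Pr\nolimits_\alpha\bigl[Z_y(x)\ne Z_y(x^i)\bigr]\le\Pr\nolimits_{\alpha'}\bigl[Z_y(x)\ne Z_y(x^i)\bigr]+\delta\le B+\delta .
\end{equation}
Let $x^{ij}$ be obtained by refreshing block $j$ of $x^i$. All its commitments in blocks $i,j$ are fresh, and every clause touching these blocks has a fresh voucher, drawn for its final commitments. So, given $\omega$, the input $x^{ij}$ is an independent copy of $x$. Also, $(x^i,x^{ij})$ has the same conditional law as $(x,x^j)$. Adding \eqref{eq:j} and \eqref{eq:i} yields, for every $y$,
\begin{equation}\label{eq:cdf}
\min\{F(y),1-F(y)\}\le2F(y)\bigl(1-F(y)\bigr)=\Pr\nolimits_\alpha\bigl[Z_y(x)\ne Z_y(x^{ij})\bigr]\le\zeta .
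\end{equation}

\emph{Step 3: both answers lead to the same chain.} Let $y^*$ be the first string with $F(y^*)\ge1/2$. Apply \eqref{eq:cdf} to $y^*$ and, if there is one, to its predecessor. This gives $\Pr_\alpha[Y>y^*]\le\zeta$ and $\Pr_\alpha[Y<y^*]\le\zeta$. Hence
\[
\Pr\nolimits_\alpha[Y=y^*]\ge1-2\zeta,\qquad\Pr\nolimits_{\alpha'}[Y=y^*]\ge1-2\zeta-\delta,
\]
where the second bound follows from the first by Lemmas~\ref{lem:threshold} and~\ref{lem:indistinguishable}. The correct answer is $0$ under $\alpha$ and $1$ under $\alpha'$, so the answer assigned to $y^*$ is wrong for one of them. The conditional error is thus at least $(1-2\zeta-\delta)/2$. Since $\Exp\,\zeta\le2\eta+\delta$, averaging proves \eqref{eq:goal}.

Finally, consider a transformer family with $T(n)$ steps. The claimed bound is trivial at lengths where $T(n)\ge M$. At the other lengths, Lemma~\ref{lem:trees} represents the transformer as a distribution over $(d,c)$-trees of height $O(T(n)+1)$. Average \eqref{eq:goal} over these trees. As $\delta>0$ was arbitrary, the theorem follows with $\kappa=\kappa_0+1$.
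\end{proof}

\section{Proofs of Theorem~\ref{thm:or} and Corollary~\ref{cor:onesided}}\label{app:or}

\begin{proof}[Proof of Theorem~\ref{thm:or}]
Take a transformer family that solves $\OR_M\circ f$ with error at most $1/3$. Let $d,c,\kappa_0$ be the constants from Lemmas~\ref{lem:trees} and~\ref{lem:sensitivity}. Suppose that $T(n)+1<M/\log^{\kappa_0+1}n$ for all large $n$. It suffices to show that $f_n$ has a small circuit, since then $\OR_M\circ f\in\AC^0=\CoT[0]$. We may assume that $f_n$ is not constant. The transformer is a distribution over $(d,c)$-trees whose height $T'$ satisfies $(T'+2)\log^{\kappa_0}n\le M/6$.

Let $\nu$ be any distribution on pairs $(z,z')\in f_n^{-1}(0)\times f_n^{-1}(1)$. Independently draw a tree, a uniform $v\in[M]$, and an input $x$ whose blocks are independent samples from the first marginal of $\nu$. Write $x[v\gets u]$ for $x$ with block $v$ replaced by $u$, and define
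\[
C(u)=\ind\bigl[\,Y(x[v\gets u])=Y(x)\text{ and the answer assigned to }Y(x)\text{ is }0\,\bigr].
\]
By Lemma~\ref{lem:threshold}, $C$ is a small circuit for each outcome of these choices.

Now draw $(z,z')\sim\nu$ independently. Apply Lemma~\ref{lem:sensitivity} to the map that selects one of two independent samples for each block, and average over the samples. This gives $\Pr[Y(x[v\gets z])\ne Y(x)]\le1/6$. The tree answers $0$ on $x$ with probability at least $2/3$, so $\Pr[C(z)=1]\ge1/2$. On the other hand, $C(z')=1$ implies that the tree answers $0$ on the positive input $x[v\gets z']$. So $\Pr[C(z')=1]\le1/3$.

Thus, for every $\nu$, some circuit in a fixed finite set of small circuits has $\Exp_\nu[C(z)-C(z')]\ge1/6$. By the minimax theorem, one distribution over this set achieves a gap of $1/6$ on every pair $(z,z')$. Lemma~\ref{lem:amplify} then gives a small circuit for $f_n$.
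\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onesided}]
Take $k,W$ as in \eqref{eq:parameters}, and let $m=kW^2$ and $M=\lfloor n/m\rfloor=n^{1-o(1)}$. Let $f_n$ accept exactly the commitments of value $1$. A positive input is certified by the index of a block and its opening, which take $O(\log n+k\log W)=o(t)$ tokens. Generating all the openings takes $Mk\log W\le n$ tokens. Hence $\OR_M\circ f\in\NCoT[t]\cap\CoT[n]$.

Fixing all blocks but one to zero leaves a function that computes $\val$ on commitments. By Lemma~\ref{lem:hard}, the problem is not in $\CoT[0]$. Theorem~\ref{thm:or} completes the proof.
\end{proof}

\section{Discussion on Variants of the Model}\label{app:variants}

\paragraph{Revision, restarts and tools.} The circuits at different nodes of a $(d,c)$-tree need not be related. The lower bounds therefore hold for a controller of unlimited computational power that sees the generated tokens but not the input, and that may rewrite the rest of the context between steps. This covers restarting, sampling several chains and selecting among them, and repeatedly revising a draft. In each case $T$ counts all the tokens generated.

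\paragraph{Higher precision.} Our lower bounds concern constant precision. With logarithmic fixed-point precision, transformers without CoT compute exactly $\TC^0$ \citep[Theorem 3.7]{li2024}, and problems with checkable chains lie in $\mathsf{NP}/\mathsf{poly}$. An unconditional separation of checking from generating in that setting would therefore prove $\mathsf{NP}\not\subseteq\TC^0$.

\end{document}
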